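\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\qed}{\hspace*{\fill}$\blacksquare$\medskip}
\newcommand{\eoe}{\hspace*{\fill}$\diamondsuit$}
\newcommand{\pf}[1]{\noindent{\bf Proof#1.}\ }
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\MS}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ut}{\mathbf{t}}
\newcommand{\vt}{{\boldsymbol{\vartheta}}}
\newcommand{\vo}{{\boldsymbol{\vartheta}^{\circ}}}
\newcommand{\vh}{{\widehat{\boldsymbol{\vartheta}}_n}}
\newcommand{\lP}{\underline{P}}
\newcommand{\uP}{\overline{P}}
\newcommand{\giv}{\,|\,}

\begin{document}

\title{\bf Learning about a Categorical Latent Variable\\
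under Exact Prior Near-Ignorance\\ with Almost Independent Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A near-ignorance set of priors is vacuous about a categorical variable,
and so obeys the symmetry and embedding principles, yet it can learn from
perfect observations. Piatti, Zaffalon, Trojani and Hutter proved that its
predictions stay vacuous forever when observation errors are independent
and all have positive probability. The known remedies give up either
near-ignorance or Bayes' rule. We show that both can be kept. For every
identifiable error model, every $m$ and every $\delta>0$, we construct an
observational process in which any $m$ errors are exactly independent,
with exactly the prescribed probabilities, and whose law over the whole
infinite sequence is within total variation $\delta$ of the independent
one. Through this process the unmodified imprecise Dirichlet model is
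consistent and asymptotically efficient, with imprecision asymptotic to an
explicit constant over $n$. A variant learns with probability one even if
the errors in the data are truly independent. The best worst-case rate has
order $\sqrt{(m+\ln(1/\delta)+\ln\ln n)/n}$. We also give a necessary and
sufficient condition for learning, determine when a single sequence of
noise variables suffices, and justify the practice of neglecting rare
errors.
\end{abstract}

\centerline{\bf\small Keywords}
\begin{quote}\small
Near-ignorance; Imprecise Dirichlet model; Observation errors; Limited
independence; Bernstein--von Mises theorem.
\end{quote}

\section{Introduction}

A statistical analysis that is meant to rest on the data should start from
beliefs that say as little as possible. For a categorical variable, Walley
\cite{Walley1991} expressed this through two principles. By
\emph{symmetry}, the labels of the categories do not matter. By
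\emph{embedding}, the probability of an event does not change when
categories are split or merged. Together they force lower probability $0$
and upper probability $1$ on every non-trivial event; see also de Cooman
and Miranda \cite{DeCooman}. A \emph{near-ignorance set of priors} on the
unknown chances induces these vacuous probabilities and may still respond
to data. The standard example is the \emph{imprecise Dirichlet model}
(IDM) \cite{Walley1996,Bernard}.

Piatti, Zaffalon, Trojani and Hutter \cite{PZTH}, extending \cite{PZT},
found that this ability to learn depends on perfect observation. Suppose
that the variable is \emph{latent} and is seen through a \emph{manifest}
variable, that errors are independent, and that every error has positive
probability. Then the predictions of any near-ignorance set of priors
remain vacuous after any dataset. Since real observations are imperfect,
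they took this as strong evidence that near-ignorance cannot be used in
real problems. They left open how to learn from such data when starting
from ignorance, and why the IDM nevertheless works in applications.

The later work known to us changes the prior, the updating rule, or the
kind of variable. Moral \cite{Moral} and Masegosa and Moral
\cite{Masegosa} restrict the set of priors, at the price of the embedding
principle. Cattaneo \cite{Cattaneo} replaces the usual updating rules by a
continuous one, and Martin et al.\ \cite{Martin} update vacuous beliefs by
a non-Bayesian method. Benavoli and Zaffalon \cite{Benavoli} study
imperfect observations in one-parameter exponential families, where the
answer depends on the support of the priors.

We keep the IDM, Bayes' rule, the multinomial law of the latent variables
and the error probabilities exactly as they are. We weaken only the joint
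independence of the errors. Any $m$ errors remain exactly independent, for
$m$ as large as one likes, and the probability of any event changes by at
most $\delta$, for $\delta$ as small as one likes. Thus no test of the
change has power exceeding its size by more than $\delta$, even with
infinitely many observations and access to the latent values. Our main
result (Theorem~\ref{thm:main}) is that such a change restores learning in
full, for every identifiable error model and any manifest space. The
posteriors converge, uniformly over the set of priors, to the normal limit
that a Bayesian with a single prior obtains from independent errors. The
gap between upper and lower probabilities has order $1/n$, as with perfect
observations. Moreover, it is enough to make the change in the subject's
model: the data may come from truly independent errors
(Theorem~\ref{thm:indep}).

The mechanism is the following. Under independence, a prior that is almost
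sure that everybody is healthy can explain any number of positive tests as
errors. In our process the error frequencies obey a law of large numbers
\emph{surely}, so this explanation eventually becomes impossible. We show
that ruling out such explanations is necessary and sufficient for learning
(Theorem~\ref{thm:dichotomy}) and that our worst-case rate is optimal
(Theorem~\ref{thm:lower}). The construction uses one error sequence for
each category. A single noise sequence is enough for two categories, but
almost never for more (Theorem~\ref{thm:common}).
Section~\ref{sec:practice} treats errors that are unknown or neglected.

Several ingredients are borrowed. Treating one very improbable event as
impossible is Cournot's principle \cite{ShaferVovk}, and our event is the
crossing of a boundary of the kind used by Darling and Robbins
\cite{Darling}. Separate sequences for separate categories are a standard
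device in bandit theory \cite{Lattimore}. To remove an event without
disturbing $m$-wise independence we adapt an argument of Austrin and
H{\aa}stad \cite{Austrin}. The lower bound uses the polynomial method of
Tiet\"av\"ainen \cite{Tietavainen}.

\section{Latent Variables and Observational Processes}\label{sec:latent}

The latent variables $X_1,X_2,\ldots$ take values in $\X=\{1,\ldots,k\}$,
$k\ge2$. They are independent and identically distributed (IID) given
their chances $\vt$, which lie in the closed simplex $\Theta\subset\R^k$
with vertices $\mathbf e_1,\ldots,\mathbf e_k$. The manifest variables
$S_1,S_2,\ldots$ take values in a measurable space $\MS$. The law of $S_i$
given $X_i=j$ is the \emph{emission distribution} $\lambda_j$, and
$\lambda_\vt:=\sum_j\vartheta_j\lambda_j$. Except in
Section~\ref{sec:practice}, we assume that the $\lambda_j$ are known and
\emph{identifiable}: $\lambda_\vt$ determines $\vt$, or equivalently the
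$\lambda_j$ are linearly independent.

An \emph{observational process} $Q$ assigns to each infinite latent
sequence $\x$ a law $Q_\x$ for the manifest sequence, in such a way that
the law of $(S_1,\ldots,S_n)$ depends only on $x_1,\ldots,x_n$. It does
not involve the chances. We write $Q_\vt$ for the joint law of the two
sequences when the chances are $\vt$. The \emph{independent process} is
$P_\x:=\bigotimes_i\lambda_{x_i}$, with joint laws $P_\vt$. We call $Q$
\begin{itemize}
\item \emph{$m$-wise independent} if, for every $\x$, any $m$ manifest
variables have the same joint law under $Q_\x$ as under $P_\x$;
\item \emph{$\delta$-close} if $|Q_\x(A)-P_\x(A)|\le\delta$ for every $\x$
and every measurable set $A$ of infinite manifest sequences;
\item \emph{dominated} if $Q_\x\le KP_\x$ for some constant $K$ and every
$\x$.
\end{itemize}
Domination with $K=1+\delta$ implies $\delta$-closeness, as one sees by
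applying it to $A$ and to its complement.

Let $f=(f_1,\ldots,f_k)^\top$ be the densities of the $\lambda_j$ with
respect to $\mu:=\sum_j\lambda_j$, chosen with $\sum_jf_j=1$, and put
$f_\vt:=\sum_j\vartheta_jf_j$. For a dominated process, the density of a
dataset $\y\in\MS^n$ given $\x\in\X^n$ has the form
\begin{equation}\label{eq:density}
 q(\y\giv\x)=w_n(\x,\y)\prod_{i=1}^nf_{x_i}(y_i),\qquad 0\le w_n\le K .
\end{equation}
We regard a version of $w_n$ as part of the process. If $\MS$ is finite,
we may take $q(\y\giv\x)$ to be the probability of $\y$, whether or not
$Q$ is dominated. We say that $\x$ \emph{explains} $\y$ if
$q(\y\giv\x)>0$, and that $\y$ is \emph{possible} if it has an
explanation. The number of occurrences of $j$ in $\x$ is $a_j=a_j(\x)$.

By identifiability, the vectors $(\lambda_1(A),\ldots,\lambda_k(A))$ span
$\R^k$. Hence there is a measurable $\psi:\MS\to\R^k$ with finitely many
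values, each of positive $\mu$-measure, such that
$\int\psi\,d\lambda_j=\mathbf e_j$. We fix one and define the estimator
\[
 T_n(\y):=\frac1n\sum_{i=1}^n\psi(y_i).
\]
It converges to $\vt$ almost surely under $P_\vt$. Let $D$ be the largest
difference between two values of a coordinate of $\psi$, and let $\alpha$
be the least positive number of the form $\lambda_j(\psi=z)$.

\begin{exmp}\label{ex:test}\rm
In the diagnostic example of \cite{PZTH}, category $1$ is ``ill'' and
category $2$ is ``healthy''. The test has false positive rate
$\varepsilon_1>0$ and false negative rate $\varepsilon_2>0$, and we assume
$\varepsilon_1+\varepsilon_2<1$. After $n_+$ positive results,
$T_{n,1}=(n_+/n-\varepsilon_1)/(1-\varepsilon_1-\varepsilon_2)$, the usual
corrected estimate of prevalence. Under an $m$-wise independent process,
every test has exactly these error rates, and the results of any $m$
patients are independent.\eoe
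\end{exmp}

\section{Near-Ignorance and Learning}\label{sec:idm}

The IDM with strength $s>0$ consists of the Dirichlet densities
proportional to $\prod_j\vartheta_j^{st_j-1}$, with $\ut$ in the interior
of $\Theta$. The prior probability of $X_1=j$ is $t_j$, which ranges over
$(0,1)$, so symmetry and embedding hold. As in \cite{PZTH}, each prior is
updated by Bayes' rule. For a possible dataset $\y$, the likelihood is
$L_n(\vt)=\sum_\x q(\y\giv\x)\prod_j\vartheta_j^{a_j}$, and conditioning
on the latent dataset gives
\begin{equation}\label{eq:mixture}
 P_\ut(X_{n+1}=j\giv\y)
 =\frac{\sum_\x q(\y\giv\x)\,p_\ut(\x)\,\frac{a_j+st_j}{n+s}}
       {\sum_\x q(\y\giv\x)\,p_\ut(\x)},
 \qquad p_\ut(\x):=\prod_{i=1}^k\prod_{l=0}^{a_i-1}(st_i+l).
\end{equation}
The infimum and supremum over the priors are denoted by $\lP_j(\y)$ and
$\uP_j(\y)$. We omit $\y$ when it is the random dataset
$(S_1,\ldots,S_n)$.

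Two consequences of (\ref{eq:mixture}) will be used. First, it is an
average over the explanations of $\y$, and
\begin{equation}\label{eq:shrink}
 \Big|\frac{a_j+st_j}{n+s}-\frac{a_j}{n}\Big|\le\frac{s}{n+s}.
\end{equation}
Second, say that $\y$ \emph{certifies} $j$ if every explanation of $\y$
contains $j$. Then
\begin{equation}\label{eq:certify}
 \lP_j(\y)>0\quad\Longleftrightarrow\quad \y\text{ certifies }j .
\end{equation}
The argument is that of \cite[Theorem~7]{PZTH}. If $j$ is certified, every
term of the average is at least $1/(n+s)$. Otherwise let $t_j\to0$ with
the other $t_i$ equal. Only explanations with $a_j=0$ keep a positive
weight, and the average tends to $0$.

We shall ask for much more than non-vacuity. Let
$L_n^0(\vt):=\prod_{i\le n}f_\vt(S_i)$ be the likelihood of the
independent process and let $\vh$ maximize it on $\Theta$. For an interior
point $\vo$ put
\[
 J:=\int\frac{ff^\top}{f_\vo}\,d\mu,\qquad V:=J^{-1}-\vo(\vo)^\top .
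\]
The matrix $J$ is positive definite by identifiability. Since $J\vo$ is
the vector of ones, $N(0,V)$ is the law on $H:=\{h:\sum_jh_j=0\}$ with
density proportional to $e^{-h^\top Jh/2}$. Thus $V$ is the Cram\'er--Rao
bound for independent errors. We say that the IDM \emph{learns efficiently
at} $\vo$ if the following hold in probability, for every $j$.
\begin{itemize}
\item[(E1)] The total variation distance between the posterior law of
$\sqrt n(\vt-\vh)$ and $N(0,V)$ tends to $0$, uniformly in $\ut$.
\item[(E2)] $\sqrt n(\lP_j-\widehat\vartheta_{n,j})\to0$ and
$\sqrt n(\uP_j-\widehat\vartheta_{n,j})\to0$.
\item[(E3)] $n(\uP_j-\lP_j)\to
s\big(\max_iV_{ji}/\vartheta^\circ_i-\min_iV_{ji}/\vartheta^\circ_i\big)$.
\end{itemize}
Property (E1) is the Bernstein--von Mises theorem \cite{Vaart} for all the
priors at once. With perfect observations the limit in (E3) is $s$.

\section{Learning under Exact Prior Near-Ignorance}\label{sec:main}

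Section~\ref{sub:general} states the main result. Section~\ref{sub:nec}
shows that its mechanism is necessary and its rate optimal.
Section~\ref{sub:common} studies a more restricted kind of process. The
theorems are proved in the appendix.

\subsection{General emission distributions}\label{sub:general}

\begin{thm}\label{thm:main}
Let the emission distributions be identifiable, let $m\ge1$ and
$0<\delta<1$, and put
\[
 \rho_n:=D\sqrt{\frac kn\Big(m\ln\frac9\alpha+2\ln\frac{4k}\delta
 +2\ln\log_2(2n)\Big)} .
\]
There is an $m$-wise independent observational process $Q$, with
$Q_\x\le(1+\delta)P_\x$ for all $\x$ and hence $\delta$-close, through
which the IDM of any strength $s$ has the following properties.
\begin{enumerate}
\item For every $n$, every possible $\y\in\MS^n$ and every $j$, both
$\lP_j(\y)$ and $\uP_j(\y)$ lie within $\rho_n+s/(n+s)$ of $T_{n,j}(\y)$.
\item For every $\vt\in\Theta$ and every $j$, both $\lP_j$ and $\uP_j$
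converge to $\vartheta_j$, almost surely under $Q_\vt$.
\item For every interior $\vt$, the IDM learns efficiently at $\vt$ under
$Q_\vt$.
\end{enumerate}
\end{thm}

The process has a sequence of readings $Y_{j,1},Y_{j,2},\ldots$ for each
category $j$. The $r$-th time that $j$ occurs, the reading $Y_{j,r}$ is
reported. These sequences are independent of the latent variables, and the
running average of $\psi$ along each of them never leaves a shrinking band
around its mean. Statement~1 uses nothing but this band. It therefore also
holds for the envelope over all processes that respect the band, so a
subject need not single one out.

If the errors in the data are really independent, a subject who uses this
process meets an impossible dataset with probability at most $\delta$. The
next theorem removes that risk. Its hypothesis says that no reading
excludes any category, which is the case in which \cite{PZTH} prove
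complete vacuity.

\begin{thm}\label{thm:indep}
Suppose in addition that $\lambda_1,\ldots,\lambda_k$ have the same null
sets. For all $m\ge1$ and $0<\delta<1$ there is an $m$-wise independent
process $Q'$, with $Q'_\x\le(1+\delta)P_\x$, under which every dataset is
possible, and such that the IDM inferences computed from $Q'$ satisfy
Statements 2 and 3 of Theorem~\ref{thm:main} under the independent law
$P_\vt$.
\end{thm}

In other words, on data generated exactly as in \cite{PZTH}, a
near-ignorant subject who knows the error probabilities and applies Bayes'
rule can learn the chances with probability one.

\begin{exmp}\rm
In Example~\ref{ex:test}, let $\vartheta\in(0,1)$ be the prevalence and
$\xi=\varepsilon_1+(1-\varepsilon_1-\varepsilon_2)\vartheta$ the chance of
a positive result. With the independent process, the interval for the
illness of the next patient is $[0,1]$ for every $n$. With either process
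above it shrinks to $\vartheta$. Here
$V_{11}=-V_{12}=\xi(1-\xi)/(1-\varepsilon_1-\varepsilon_2)^2$, so
\[
 n(\uP_1-\lP_1)\longrightarrow
 \frac{s\,\xi(1-\xi)}
 {(1-\varepsilon_1-\varepsilon_2)^2\,\vartheta(1-\vartheta)} .
\]
For $\varepsilon_1=\varepsilon_2=0.05$ and $\vartheta=0.3$ the limit is
about $1.28\,s$, against $s$ for a perfect test. Both theorems also cover
the continuous example of \cite{PZTH} with distinct normal emission
distributions.\eoe
\end{exmp}

\subsection{Necessary conditions and the optimal rate}\label{sub:nec}

By (\ref{eq:certify}), the IDM cannot converge to an interior point unless
every category is certified. For dominated processes this qualitative
condition already implies efficiency.

\begin{thm}\label{thm:dichotomy}
Let $Q$ be dominated and let $\vo$ be interior. Let $C$ be the event that,
for some $n$, the dataset $(S_1,\ldots,S_n)$ certifies every category.
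Under $Q_\vo$ the following hold.
\begin{enumerate}
\item Almost surely outside $C$, there is a $j$ with $\lP_j=0$ for all
$n$.
\item On $C$, the limits (E1)--(E3) hold in probability.
\end{enumerate}
In particular, the IDM is consistent at $\vo$ if and only if $Q_\vo(C)=1$,
and it then learns efficiently.
\end{thm}

The next theorem is a quantitative form of the impossibility result of
\cite{PZTH}. It applies to every near-ignorance set of priors.

\begin{thm}\label{thm:lower}
Let $\MS$ be finite and let all $\lambda_j(y)$ be positive. There are
$c,c'>0$, depending only on the emission distributions and on $\psi$, with
the following property. Take any set of priors that gives upper
probability $1$ to $X_1=j$, and any $m$-wise independent, $\delta$-close
process, where $0<\delta<1$.
\begin{enumerate}
\item If $n\ge c'$ and $m+\ln(1/\delta)\ge c'$, then some possible
$\y\in\MS^n$ satisfies
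\[
 \uP_j(\y)=1,\qquad
 T_{n,j}(\y)\le1-c\min\Big\{1,\sqrt{(m+\ln(1/\delta))/n}\Big\}.
\]
\item For infinitely many $n$, some possible $\y\in\MS^n$ satisfies
$\uP_j(\y)=1$ and $T_{n,j}(\y)\le1-c\sqrt{(\ln\ln n)/n}$.
\end{enumerate}
\end{thm}

Thus none of the three terms in $\rho_n$ can be improved by more than a
constant factor, whatever the priors and the process.

\begin{rem}\label{rem:stationary}\rm
For the emission distributions of Theorem~\ref{thm:lower}, a
$\delta$-close process that permits learning cannot be stationary. Indeed,
$\uP_j(\y)<1$ requires $q(\y\giv j,\ldots,j)=0$; see (\ref{eq:vertex})
below. If $Q_{(j,j,\ldots)}$ is stationary, the word $\y$ then almost
surely never occurs, whereas under $P_{(j,j,\ldots)}$ it almost surely
does.

Without closeness, stationary readings do permit learning. Let
$G_j:[0,1)\to\MS$ be a step function that sends the uniform law to
$\lambda_j$, take independent uniform $b_{j,l}\in[0,1)$, and put
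\[
 Y_{j,r}:=G_j\Big(\big(\sqrt2\,r^m+\textstyle\sum_{l=0}^{m-1}b_{j,l}r^l\big)
 \bmod1\Big).
\]
Shifting $r$ preserves the law of the $b_{j,l}$ modulo $1$, so each
sequence is stationary. Any $m$ readings are independent, because a
nonsingular integer Vandermonde matrix preserves the uniform law on the
torus. Weyl's inequality \cite[Lemma~2.4]{Vaughan} does not involve the
lower coefficients, so the frequencies in each sequence converge uniformly
in the $b_{j,l}$. By (\ref{eq:mixture}) and (\ref{eq:shrink}), Statement~1
of Theorem~\ref{thm:main} holds with some sequence $\rho_n\to0$.
\end{rem}

\subsection{A special case: a single source of noise}\label{sub:common}

Instruments are often described by an equation $S_i=g(X_i,U_i)$, where the
noise sequence $(U_i)$ is independent of the latent one. Let $\MS$ be
finite, and let $\nu$ be a strictly positive law on a finite set $\U$ such
that $g(j,\cdot)$ sends $\nu$ to $\lambda_j$. Every law $\Pi$ of the noise
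sequence defines an observational process, and $\nu^\infty$ defines the
independent one. We ask whether changing $\Pi$ alone can restore learning.

Call $A\subseteq\MS$ a \emph{marker} for category $j$ if
$\{u:g(i,u)\in A\}$ is the same set $B$ for all $i\ne j$, and
$\lambda_j(A)>\nu(B)$. A reading in $A$ is then a sign of $j$ whose false
alarms are caused by the noise alone.

\begin{thm}\label{thm:common}
The following statements are equivalent.
\begin{enumerate}
\item For some $\Pi$ at total variation distance less than $1/2$ from
$\nu^\infty$, the IDM satisfies $\lP_j\to\vartheta_j$ in
$Q_\vt$-probability for every $j$ and every interior $\vt$.
\item Every category has a marker.
\item For all $m\ge1$ and $0<\delta<1$ there is a law
$\Pi\le(1+\delta)\nu^\infty$, with the same $m$-dimensional marginals as
$\nu^\infty$, under which the IDM learns efficiently at every interior
$\vt$.
\end{enumerate}
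\end{thm}

\begin{exmp}\rm
For $k=2$ and $i\ne j$, the set $\{y:\lambda_j(y)>\lambda_i(y)\}$ is a
marker for $j$. So one noise sequence suffices for every informative test
of a binary condition. It also suffices, for any $k$, when the true value
is replaced with probability $\varepsilon<1$ by a draw from a fixed law,
because $\{j\}$ is then a marker for $j$.

For $k\ge3$, a marker gives an equality $\lambda_i(A)=\lambda_{i'}(A)$
with $i\ne i'$ and $\emptyset\ne A\ne\MS$. Almost every emission matrix
satisfies no such equality. For these matrices Statement~1 fails for every
choice of $g$ and $\nu$, although Theorem~\ref{thm:main} applies.\eoe
\end{exmp}

\section{On Unknown and Neglected Errors}\label{sec:practice}

Error probabilities are seldom known exactly. Let $\MS$ be finite and let
$\mathcal L$ be a compact set of emission matrices
$\Lambda=(\lambda_1,\ldots,\lambda_k)$ with positive entries, not
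necessarily identifiable. Consider a subject who uses the IDM and is
vacuous about $\Lambda\in\mathcal L$. Given a process $Q^\Lambda$ for each
$\Lambda$, she takes the envelopes of (\ref{eq:mixture}) over all $\ut$
and all $\Lambda$ under which the data are possible.

\begin{prop}\label{prop:unknown}
For all $m\ge1$ and $0<\delta<1$, each $Q^\Lambda$ can be chosen $m$-wise
independent and $\delta$-close, relative to $\Lambda$, so that the
following holds. Under $Q^{\Lambda^\circ}_\vo$, with
$\Lambda^\circ\in\mathcal L$ and $\vo\in\Theta$, almost surely
\[
 \min_{\vt\in I}\vartheta_j\le\liminf_n\lP_j\le\limsup_n\uP_j
 \le\max_{\vt\in I}\vartheta_j,
\]
where $I:=\{\vt\in\Theta:\Lambda\vt=\Lambda^\circ\vo
\text{ for some }\Lambda\in\mathcal L\}$.
\end{prop}

So her limiting intervals are no wider than the lack of identification
requires. For example, suppose that each patient takes three conditionally
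independent tests, whose error rates are known only to lie in a compact
subset of $(0,1/2)$. For an interior prevalence, $I$ is a single point by
Kruskal's identifiability theorem (see \cite{Allman}). The prevalence is
then learned without a gold standard and without a prior on the error
rates.

In applications the errors are usually neglected, and the IDM is applied
directly to the readings. Piatti et al.\ \cite[Section~5]{PZTH} regard the
success of this practice as a paradox, since accounting for the errors
gives the interval $[0,1]$. The next proposition explains it.

\begin{prop}\label{prop:naive}
Let $\MS=\X$, and let $Q$ be any process with
$Q_\x(S_i\ne x_i\giv S_1,\ldots,S_{i-1})\le\varepsilon$ for all $\x$ and
$i$. For $0<\delta<1$ there is a process within total variation $\delta$
of $Q$, for every $\x$, through which the IDM satisfies
\[
 \max\Big\{\Big|\lP_j(\y)-\frac{a_j(\y)}{n+s}\Big|,\;
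 \Big|\uP_j(\y)-\frac{a_j(\y)+s}{n+s}\Big|\Big\}
 \le\frac{\varepsilon}{\ln2}+\frac{\log_2(1/\delta)}{n+s}
\]
for every possible $\y$.
\end{prop}

The practitioner's interval is therefore close to the exact interval of a
near-ignorant subject who accounts for the errors, but who excludes one
event of probability at most $\delta$.

\section{Conclusions}

Symmetry, embedding, Bayes' rule and known positive error probabilities
are jointly compatible with efficient learning. The theorems of
\cite{PZTH} stand. However, the strictly positive likelihood that they
require is not implied by the error probabilities, by independence of any
fixed order, or by any positive tolerance in total variation. A subject
can remain ignorant about the latent variable if she is prepared to assert
something about her instrument, namely that its error frequencies stay
within a given band.

This assertion is essential. If the emission probabilities are positive,
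mixing our process with any positive amount of the independent one brings
vacuity back. Both behaviors thus occur arbitrarily near the independent
process, and the choice between them is a modeling decision.

Two questions remain. Our process is obtained from the Hahn--Banach
theorem, so we have explicit outer bounds and asymptotics for the
posterior probabilities, but no efficient algorithm for their exact
values. It is also open which of the results extend to infinite latent
spaces.

\appendix

\section{Technical preliminaries}

We write $|\cdot|$ for the Euclidean norm of a vector.

\begin{lem}\label{lem:band}
Let $\xi_1,\xi_2,\ldots$ be independent and centered, each with values in
an interval of length $D$. For $\beta>0$ put
$b(r):=D\sqrt{r(\beta+2\ln\log_2(2r))}$. The probability that
$|\xi_1+\cdots+\xi_r|>b(r)$ for some $r\ge1$ is at most $4e^{-\beta}$.
\end{lem}

\pf{} By Hoeffding's maximal inequality \cite{Hoeffding}, one of the first
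$N$ partial sums exceeds $u$ in absolute value with probability at most
$2e^{-2u^2/(ND^2)}$. For $2^{l-1}\le r<2^l$ we have
$b(r)^2\ge D^22^{l-1}(\beta+2\ln l)$. Taking $N=2^l$ and summing over
$l\ge1$ gives the bound $2e^{-\beta}\sum_ll^{-2}\le4e^{-\beta}$.\qed

The next lemma is a version, with a bound on the density, of the fact that
every very large subset of a product space supports an $m$-wise
independent law \cite{Austrin}.

\begin{lem}\label{lem:avoid}
Let $Z$ be a finite or countable family of independent, finitely valued
variables, each value having probability at least $\alpha$. Let
$0<\delta\le1$, and let $B$ be an event determined by $Z$ with
$\Pr(B)\le\frac14\delta^2(\alpha/9)^m$. Then there is a function $w$ of
$Z$ such that $0\le w\le1+\delta$, $w=0$ on $B$, and $\E(wg)=\E(g)$ for
every function $g$ of at most $m$ of the variables.
\end{lem}

\pf{} Let $\mathcal V$ be the space of finite sums of such functions $g$.
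The hypercontractive inequality for finite product spaces
\cite[Theorem~10.21]{ODonnell} states that
$\|g\|_4\le(9/\alpha)^{m/4}\|g\|_2$ for $g\in\mathcal V$. H\"older's
inequality $\|g\|_2\le\|g\|_1^{1/3}\|g\|_4^{2/3}$ then gives
$\|g\|_2\le(9/\alpha)^{m/2}\|g\|_1$. By Cauchy--Schwarz,
$\E(|g|1_B)\le\frac\delta2\E|g|$, and so
\[
 |\E(g1_B)|\le\E(|g|1_B)\le\delta\,\E(|g|1_{B^c}),\qquad g\in\mathcal V .
\]
Hence $g1_{B^c}\mapsto\E(g1_B)$ is a well-defined linear functional, of
norm at most $\delta$, on a subspace of $L^1$. By the Hahn--Banach theorem
there is a function $v$ of $Z$ with $|v|\le\delta$ and
$\E(vg1_{B^c})=\E(g1_B)$ for all $g\in\mathcal V$. Take
$w:=(1+v)1_{B^c}$.\qed

\begin{lem}\label{lem:construct}
Let $\lambda_1,\ldots,\lambda_k$ be arbitrary, and let $\psi:\MS\to\R^d$
be measurable and finitely valued, with $D$ and $\alpha$ defined as in
Section~\ref{sec:latent}. Let $m\ge1$, $0<\delta<1$ and
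$\beta:=m\ln(9/\alpha)+\ln(16kd/\delta^2)$. There is an $m$-wise
independent process with $Q_\x\le(1+\delta)P_\x$ such that, whenever
$\x\in\X^n$ explains $\y$,
\begin{equation}\label{eq:sure}
 \Big\|\frac1n\sum_{i=1}^n\psi(y_i)
 -\sum_{j=1}^k\frac{a_j}n\int\psi\,d\lambda_j\Big\|_\infty
 \le D\sqrt{\frac kn\big(\beta+2\ln\log_2(2n)\big)} .
\end{equation}
\end{lem}

\pf{} Let $Y_{j,r}$, for $j\le k$ and $r\ge1$, be independent with laws
$\lambda_j$, and put $Z_{j,r}:=\psi(Y_{j,r})$. Let $B$ be the event that
\[
 \Big\|\sum_{l=1}^r\Big(Z_{j,l}-\int\psi\,d\lambda_j\Big)\Big\|_\infty>b(r)
 \quad\text{for some $j$ and $r$}.
\]
By Lemma~\ref{lem:band},
$\Pr(B)\le4kde^{-\beta}=\frac14\delta^2(\alpha/9)^m$. Take $w$ from
Lemma~\ref{lem:avoid}. It is a probability density, since $\E(w)=\E(1)$.

Given $\x$, put $r_i:=\#\{l\le i:x_l=x_i\}$ and $S_i:=Y_{x_i,r_i}$. Let
$Q_\x$ be the law of $(S_i)$ when the array $Y$ has density $w$ with
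respect to its original law. The entries read up to time $n$ depend only
on $x_1,\ldots,x_n$, so $Q$ is an observational process. No entry is read
twice, so the original law of the array yields $P_\x$. Therefore
$Q_\x\le(1+\delta)P_\x$. If $G$ is a bounded function of $m$ entries of
$Y$, then $\E(G\giv Z)$ is a function of the same $m$ entries of $Z$, and
$\E(wG)=\E(w\,\E(G\giv Z))=\E(G)$. So $Q$ is $m$-wise independent.

In (\ref{eq:density}) we can take
$w_n(\x,\y):=\E(w\giv Z_{x_i,r_i}=\psi(y_i)\text{ for all }i\le n)$, with
the value $0$ if the conditioning event is null. If $\x$ explains $\y$,
this event is not contained in $B$. Thus, for each $j$ with $a_j\ge1$,
\[
 \Big\|\sum_{i\le n:\,x_i=j}\Big(\psi(y_i)-\int\psi\,d\lambda_j\Big)
 \Big\|_\infty\le b(a_j).
\]
Summing over $j$, with $a_j\le n$ and $\sum_j\sqrt{a_j}\le\sqrt{kn}$,
gives (\ref{eq:sure}).\qed

\begin{lem}\label{lem:deviate}
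Let $\xi_1,\ldots,\xi_n$ be finitely valued, identically distributed and
$(2d+1)$-wise independent, with mean $0$, variance $1$ and third moment
$\kappa$. If $1\le d\le n/(2+8\kappa^2)$, then
$\Sigma:=\xi_1+\cdots+\xi_n$ is at least $\sqrt{dn/8}$ with positive
probability.
\end{lem}

\pf{} Let $g_l:=\binom nl^{-1/2}\sum_{|A|=l}\prod_{i\in A}\xi_i$, where
$A$ ranges over subsets of $\{1,\ldots,n\}$, and let $g:=g_d+g_{d-1}$.
Each monomial in $g^2$ or $\Sigma g^2$ involves at most $2d+1$ variables.
Its mean is thus the same as under independence, and is $0$ if some
variable occurs exactly once. Counting the other monomials gives
\[
 \E(g^2)=2,\qquad \E(\Sigma g_l^2)=l\kappa\ \ (l\le d),\qquad
 \E(\Sigma g_dg_{d-1})=\sqrt{d(n-d+1)} .
\]
So the largest value that $\Sigma$ takes with positive probability is at
least
\[
 \frac{\E(\Sigma g^2)}{\E(g^2)}\ge\sqrt{d(n-d+1)}-d|\kappa|
 \ge\sqrt{dn/2}-\sqrt{dn/8}=\sqrt{dn/8}.
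\]
\qed

For the last lemma, we isolate the latent datasets that contain every
category:
\[
 L_n^*(\vt):=\sum_{\x:\ a_1,\ldots,a_k\ge1}q(S_1,\ldots,S_n\giv\x)
 \prod_{j=1}^k\vartheta_j^{a_j-1}.
\]

\begin{lem}\label{lem:lik}
Let $\vo\in\Theta$ satisfy $f_\vo>0$ everywhere, as every interior point
does. There is $c>0$ such that the following hold under $P_\vo$.
\begin{enumerate}
\item Almost surely $\vh\to\vo$ and, for all large $n$,
$L_n^0(\vt)\le L_n^0(\vh)e^{-cn|\vt-\vh|^2}$ on $\Theta$.
\item If $Q$ is dominated and $\eta>0$, then almost surely, for all large
$n$,
\[
 L_n^*(\vt)\le4K(kn)^ke^{-cn\eta^2/4}L_n^0(\vh)
 \quad\text{whenever }|\vt-\vo|\ge\eta .
\]
\item If $\vo$ is interior, then $\sqrt n(\vh-\vo)$ is bounded in
probability, and almost surely
$L_n^0(\vh+h/\sqrt n)/L_n^0(\vh)\to e^{-h^\top Jh/2}$, uniformly on
bounded subsets of $H$.
\end{enumerate}
\end{lem}

\pf{} 1. On the convex set where $\ell_n:=\ln L_n^0$ is finite, minus its
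Hessian is $\sum_i(ff^\top/f_\vt^2)(S_i)$. Since $f_\vt\le1$, this
dominates $\sum_i(ff^\top)(S_i)$. The matrix $\int ff^\top f_\vo\,d\mu$ is
positive definite by identifiability. By the strong law, there is thus
$c>0$ such that, eventually, all eigenvalues of the Hessian are at most
$-2cn$, for all $\vt$ at once. Taylor's formula at the maximizer gives the
inequality. Taylor's formula at $\vo$, together with
$\ell_n(\vh)\ge\ell_n(\vo)$ and $\vh-\vo\in H$, gives
\begin{equation}\label{eq:score}
 c\,|\vh-\vo|\le\Big|\frac1n\sum_{i=1}^n
 \Big(\frac{f(S_i)}{f_\vo(S_i)}-(1,\ldots,1)^\top\Big)\Big| .
\end{equation}
The summands are IID with mean zero, so $\vh\to\vo$.

2. Let $n\ge2$ and $\vartheta'_j:=(1-1/n)\vartheta_j+1/(kn)$. Since
$(1-1/n)^{-n}\le4$ and $\vartheta'_j\ge1/(kn)$, counts
$a_1,\ldots,a_k\ge1$ satisfy
\[
 \prod_j\vartheta_j^{a_j-1}\le4\prod_j(\vartheta'_j)^{a_j-1}
 \le4(kn)^k\prod_j(\vartheta'_j)^{a_j}.
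\]
By (\ref{eq:density}), $L_n^*(\vt)\le4K(kn)^kL_n^0(\vt')$. As
$|\vt'-\vt|\le1/n$ and $\vh\to\vo$, eventually $|\vt'-\vh|\ge\eta/2$ for
all the $\vt$ in question. Now apply Statement~1.

3. The summands in (\ref{eq:score}) are now bounded, which gives the first
claim. Eventually $\vh$ is interior, so the gradient of $\ell_n$ along $H$
vanishes there. The Hessian of $\ell_n/n$ at $\vo$ tends to $-J$, and its
third derivatives are uniformly bounded near $\vo$. Taylor's formula gives
the second claim.\qed

\section{Proofs of the main results}

We begin with Theorem~\ref{thm:dichotomy}, which the other proofs use.

\medskip
\pf{ of Theorem~\ref{thm:dichotomy}} Integrating the density of $n+1$
readings over the last one gives the density of the first $n$, almost
everywhere. So, almost surely, every explanation of $(S_1,\ldots,S_{n+1})$
extends an explanation of $(S_1,\ldots,S_n)$, and a category that has been
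certified stays certified. Statement~1 follows from (\ref{eq:certify}).
Moreover, if $C_n$ is the event that all categories are certified at time
$n$, then $1_{C_n}\to1_C$ almost surely.

We prove Statement~2 in three steps. Expectations and limits in
probability refer to $P_\vo$. Such limits also hold under $Q_\vo$, since
$Q_\vo\le KP_\vo$.

\emph{Step 1: the likelihood ratio is locally constant.} Put
$R_n(\vt):=L_n(\vt)/L_n^0(\vt)\le K$ for interior $\vt$, and
$W_n:=w_n(X_1,\ldots,X_n,S_1,\ldots,S_n)$. We use martingale convergence,
as in \cite{Blackwell}. The variable $W_n$ is the density of $Q_\vo$ with
respect to $P_\vo$ on the first $n$ pairs, and $R_n(\vo)$ is the density
on the first $n$ readings. Both are bounded martingales. So $W_n$
converges in $L^2$, and $R_n(\vo)$ converges almost surely to the density
$R$ on the whole manifest sequence. In particular $Q_\vo(R=0)=0$. We claim
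that, for each fixed $M$,
\begin{equation}\label{eq:flat}
 \sup_{|\vt-\vo|\le M/\sqrt n}|R_n(\vt)-R|\to0\quad\text{in probability}.
\end{equation}

Under $P_\vt$ and given the readings, the $X_i$ are independent with
probabilities $\vartheta_jf_j(S_i)/f_\vt(S_i)$. Write $\E_n$ for
expectation under $P_\vo$ given $S_1,\ldots,S_n$, and put
\[
 \Gamma_l:=\prod_{i=1}^l
 \frac{\vartheta_{X_i}\,f_\vo(S_i)}{\vartheta^\circ_{X_i}\,f_\vt(S_i)},
 \qquad l\le n .
\]
Then $R_n(\vt)=\E_n(\Gamma_nW_n)$. Under $\E_n$ the factors are
independent with mean $1$. Each equals $1+O(|\vt-\vo|)$, uniformly in the
readings, because $f_\vt\ge\min_j\vartheta_j$. So there is a constant $A$,
depending only on $M$ and $\vo$, such that
$\E_n((\Gamma_l-1)^2)\le e^{Al/n}-1$ for large $n$ and all $\vt$ in
(\ref{eq:flat}). For $l\le n$, Cauchy--Schwarz gives
\begin{align*}
 |R_n(\vt)-R_n(\vo)|
 &=\big|\E_n\big((\Gamma_n-1)(W_n-W_l)\big)
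   +\E_n\big((\Gamma_l-1)W_l\big)\big|\\
 &\le e^{A/2}\sqrt{\E_n\big((W_n-W_l)^2\big)}+K\sqrt{e^{Al/n}-1}.
\end{align*}
The bound does not depend on $\vt$. Its mean tends to $0$ if we take
$l=\lfloor\sqrt n\rfloor$. This proves (\ref{eq:flat}).

\emph{Step 2: the posterior converges uniformly.} Put
$h=\sqrt n(\vt-\vh)\in H$. The posterior density of $h$ is proportional to
\[
 G_{n,\ut}(h):=\frac{L_n(\vt)}{L_n^0(\vh)}
 \prod_{j=1}^k\Big(\frac{\vartheta_j}{\vartheta_j^\circ}\Big)^{st_j-1},
\]
taken to be $0$ unless $\vt$ is interior to $\Theta$. Fix $\eta>0$ such
that the closed ball of radius $2\eta$ about $\vo$ in $\vo+H$ lies in the
interior of $\Theta$. We have three estimates, all uniform in $\ut$.
\begin{itemize}
\item[(a)] On bounded sets of $h$, $G_{n,\ut}(h)\to Re^{-h^\top Jh/2}$
uniformly, in probability. This follows from (\ref{eq:flat}) and
Lemma~\ref{lem:lik}(3).
\item[(b)] For $|\vt-\vo|\le\eta$, eventually $G_{n,\ut}(h)$ is at most a
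constant times $e^{-c|h|^2}$. This follows from $R_n\le K$ and
Lemma~\ref{lem:lik}(1).
\item[(c)] On $C_n$ we have $L_n(\vt)=L_n^*(\vt)\prod_j\vartheta_j$, which
cancels the singularity of the priors. So for $|\vt-\vo|>\eta$, eventually
$G_{n,\ut}(h)$ is at most a constant times $n^ke^{-cn\eta^2/4}$, by
Lemma~\ref{lem:lik}(2).
\end{itemize}
Put $z_i:=\sqrt n(\ln\vartheta_i-\ln\widehat\vartheta_{n,i})$, and let
$(\varphi_n,\varphi)$ be one of the pairs
\[
 (1,1),\qquad(h_j,h_j),\qquad(z_i,h_i/\vartheta_i^\circ),\qquad
 (h_jz_i,h_jh_i/\vartheta_i^\circ).
\]
Then $\varphi_n\to\varphi$ uniformly on bounded sets. In the region of
(b), $|\varphi_n|$ is eventually at most a constant times $1+|h|^2$. Its
integral over the region of (c) grows at most polynomially in $n$, because
$\ln\vartheta_i$ is Lebesgue integrable on $\Theta$. Hence
\[
 1_{C_n}\sup_\ut\int_H
 \big|\varphi_nG_{n,\ut}-\varphi\,Re^{-h^\top Jh/2}\big|\,dh\to0
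 \quad\text{in probability}.
\]
Under $Q_\vo$ we have $R>0$ almost surely, so we may normalize. The first
pair gives (E1) on $C$. The second gives (E2), because
$P_\ut(X_{n+1}=j\giv\y)$ is the posterior mean of $\vartheta_j$. All four
together show that the posterior covariances satisfy
\begin{equation}\label{eq:cov}
 \sup_\ut\big|n\,\mathrm{Cov}_\ut(\vartheta_j,\ln\vartheta_i)
 -V_{ji}/\vartheta_i^\circ\big|\to0\quad\text{in probability on }C .
\end{equation}

\emph{Step 3: the imprecision.} The posterior depends on $\ut$ through the
factor $\exp(s\sum_it_i\ln\vartheta_i)$. So the derivative of the
posterior mean of $\vartheta_j$ with respect to $t_i$ is
$s\,\mathrm{Cov}_\ut(\vartheta_j,\ln\vartheta_i)$. Integrating along the
segment from $\ut'$ to $\ut$ and using (\ref{eq:cov}), we get
\[
 n\big(P_\ut(X_{n+1}=j\giv\y)-P_{\ut'}(X_{n+1}=j\giv\y)\big)
 -s\sum_i(t_i-t_i')\frac{V_{ji}}{\vartheta_i^\circ}\to0
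\]
in probability on $C$, uniformly in $\ut$ and $\ut'$. The supremum over
$\ut$ and $\ut'$ gives (E3).\qed

\pf{ of Theorem~\ref{thm:main}} Take the process of
Lemma~\ref{lem:construct}, with $d=k$ and the function $\psi$ of
Section~\ref{sec:latent}. By (\ref{eq:sure}), every explanation of $\y$
satisfies
\begin{equation}\label{eq:track}
 |T_{n,j}(\y)-a_j/n|\le\rho_n\quad\text{for all }j .
\end{equation}
Statement~1 follows from (\ref{eq:mixture}) and (\ref{eq:shrink}). Under
$Q_\vt$ the observed datasets are almost surely possible. Also
$T_n\to\vt$ almost surely, since $Q_\vt\le(1+\delta)P_\vt$. This gives
Statement~2. If $\vt$ is interior, then eventually $T_{n,j}>\rho_n$ for
all $j$, and by (\ref{eq:track}) every category is certified. Statement~3
follows from Theorem~\ref{thm:dichotomy}.\qed

\pf{ of Theorem~\ref{thm:indep}} We may assume that $m\ge k$ and that all
$f_j$ are positive everywhere. Let $Q$ be the process of
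Theorem~\ref{thm:main}. Let $\tau(\x)\le\infty$ be the first time by which
all categories have occurred in $\x$. Under $Q'_\x$, the readings up to
time $\tau(\x)$ are generated by $Q_\x$, and the later ones independently
from the $\lambda_{x_i}$. This is an $m$-wise independent observational
process with $Q'_\x\le(1+\delta)P_\x$. Its factor in (\ref{eq:density}) is
$w_{\min(n,\tau)}$. Below, $L_n$, $L_n^*$ and $R_n$ refer to $Q'$.

By $m$-wise independence, $w_l=1$ for $l\le k$. So every $\x$ that begins
with $1,2,\ldots,k$ explains every dataset, as does every $\x$ of length
less than $k$. Summing over the former, and using $f_\vt\le1$, we get for
$n\ge k$
\begin{equation}\label{eq:floor}
 L_n^*(\vt)\ge F\,L_n^0(\vt),\qquad F:=\prod_{j=1}^kf_j(S_j)>0 .
\end{equation}

Fix $\vo\in\Theta$ and work under $P_\vo$. Split the average
(\ref{eq:mixture}) according to whether $\x$ contains all categories. An
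explanation that omits a category is also an explanation under $Q$. By
(\ref{eq:track}) and (\ref{eq:shrink}), the terms of this kind converge to
$\vartheta_j^\circ$ almost surely, uniformly in $\x$ and $\ut$.

The weighted average of the remaining terms is the mean of $\vartheta_j$
under the density proportional to $L_n^*(\vt)\prod_i\vartheta_i^{st_i}$.
At the points $\vt=(1-1/n)\vh+\mathbf u/n$ with $\mathbf u\in\Theta$, we
have $L_n^0(\vt)\ge L_n^0(\vh)/4$ and
$\prod_i\vartheta_i^{st_i}\ge(\min_iu_i/n)^s$. By (\ref{eq:floor}), the
normalizing integral is therefore at least a positive constant times
$Fn^{1-k-s}L_n^0(\vh)$, for all $\ut$. By Lemma~\ref{lem:lik}(2), the mass
outside any fixed ball about $\vo$ tends to $0$ almost surely, uniformly
in $\ut$. This proves Statement~2 under $P_\vo$.

Now let $\vo$ be interior. An explanation that omits $j$ forces
$T_{n,j}\le\rho_n$, so almost surely all categories are eventually
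certified. Theorem~\ref{thm:dichotomy} gives (E1)--(E3) under $Q'_\vo$. By
(\ref{eq:floor}), $R_n(\vo)\ge F\prod_j\vartheta_j^\circ$, so the limiting
density $R$ is positive almost surely under $P_\vo$. The two laws of the
manifest sequence are thus equivalent, and (E1)--(E3) hold under $P_\vo$
too.\qed

\pf{ of Theorem~\ref{thm:lower}} We first recall the argument of
\cite{PZTH}, which gives
\begin{equation}\label{eq:vertex}
 q(\y\giv j,\ldots,j)>0\quad\Longrightarrow\quad\uP_j(\y)=1 .
\end{equation}
Choose priors under which the mean of $\vartheta_j$ tends to $1$. They
converge weakly to the point mass at $\mathbf e_j$. The likelihood is
continuous and $L_n(\mathbf e_j)>0$, so the posterior means
$\E(\vartheta_jL_n)/\E(L_n)$ tend to $1$.

The function $\psi_j$ has mean $1$ under $\lambda_j$ and mean $0$ under
the other $\lambda_i$. It is thus not constant, and its variance
$\sigma^2$ under $\lambda_j$ is positive. Put
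$\xi_i:=(1-\psi_j(S_i))/\sigma$, and let $\kappa$ be its third moment
under $\lambda_j$. Then $T_{n,j}=1-\frac\sigma n\sum_{i\le n}\xi_i$.

1. Let $N:=\{\y\in\MS^n:q(\y\giv j,\ldots,j)=0\}$. The process itself
supplies an $m$-wise independent law on $\MS^n$, with marginals
$\lambda_j$, that vanishes on $N$. Closeness gives
$\lambda_j^n(N)\le\delta$. Put $\alpha_0:=\min_y\lambda_j(y)$ and
\[
 m':=\Big\lfloor\frac{\ln(1/(4\delta))}{\ln(9/\alpha_0)}\Big\rfloor .
\]
If $m'\ge1$, then Lemma~\ref{lem:avoid}, with its parameter $\delta$ equal
to $1$, supplies an $m'$-wise independent law with the same marginals that
vanishes on $N$. In all cases there is an $M$-wise independent law of this
kind, where $M:=\max(m,m')$. Let
\[
 d:=\min\big\{\lfloor(M-1)/2\rfloor,\ \lfloor n/(2+8\kappa^2)\rfloor\big\}.
\]
If $c'$ is large enough, then $d\ge1$, and $d$ is at least a positive
constant times $\min\{n,m+\ln(1/\delta)\}$. By Lemma~\ref{lem:deviate},
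some $\y\notin N$ has $T_{n,j}(\y)\le1-\sigma\sqrt{d/(8n)}$. Now apply
(\ref{eq:vertex}).

2. Consider the infinite manifest sequences all of whose prefixes are
explained by $(j,\ldots,j)$. This set has probability $1$ under
$Q_{(j,j,\ldots)}$, hence at least $1-\delta>0$ under $\lambda_j^\infty$.
By the law of the iterated logarithm, it contains a sequence with
$\sum_{i\le n}\xi_i\ge\sqrt{n\ln\ln n}$ infinitely often. Again apply
(\ref{eq:vertex}).\qed

\pf{ of Theorem~\ref{thm:common}} Statement~3 implies Statement~1 by (E2)
and Lemma~\ref{lem:lik}(1).

Assume Statement~2, and let $A_j$ be a marker for $j$, with noise set
$B_j$. Apply Lemma~\ref{lem:band} to the $k$ sequences
$1_{B_j}(U_i)-\nu(B_j)$, with $\beta$ so large that Lemma~\ref{lem:avoid}
applies to the union of the $k$ exceptional events. We obtain
$\Pi\le(1+\delta)\nu^\infty$, with the required marginals, such that every
noise prefix of positive probability satisfies
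\[
 \#\{i\le n:u_i\in B_j\}\le n\nu(B_j)+b(n).
\]
If $\y$ has an explanation that omits $j$, then for such a prefix
$y_i\in A_j$ exactly when $u_i\in B_j$. The relative frequency of $A_j$ in
$\y$ is then at most $\nu(B_j)+b(n)/n$. For interior $\vt$, the observed
frequency converges almost surely to
$(1-\vartheta_j)\nu(B_j)+\vartheta_j\lambda_j(A_j)>\nu(B_j)$. So every
category is eventually certified. The process is dominated, and
Theorem~\ref{thm:dichotomy} gives Statement~3.

Finally, suppose that $j$ has no marker. We show that Statement~1 fails.
Consider the random set $\Phi(u):=\{g(i,u):i\ne j\}$ and its upper
probability in the sense of Dempster \cite{Dempster},
$\mathrm{Pl}(A):=\nu(\Phi\cap A\ne\emptyset)$. Let $\bar\lambda$ be the
average of the $\lambda_i$ with $i\ne j$. Then
$\bar\lambda(A)\le\mathrm{Pl}(A)$ for all $A\subseteq\MS$. Equality holds
only if the sets $\{u:g(i,u)\in A\}$, $i\ne j$, coincide. In that case
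$\lambda_j(A)\le\mathrm{Pl}(A)$, because $A$ is not a marker. There are
finitely many sets $A$, so for small $\eta>0$ the mixture
$\lambda_\vt=(1-\eta)\bar\lambda+\eta\lambda_j$ satisfies
$\lambda_\vt(A)\le\mathrm{Pl}(A)$ for all of them. This $\vt$ is interior.

By the marriage theorem for probability measures \cite{Artstein}, these
inequalities imply that there is a pair $(U',S')$ with laws $\nu$ and
$\lambda_\vt$ such that $S'\in\Phi(U')$. Take IID copies $(U'_i,S'_i)$.
Let $\Pi$ be at distance less than $1/2$ from $\nu^\infty$. Let $\Omega$
be the set of noise sequences all of whose prefixes have positive
$\Pi$-probability, and let $G$ be the set of manifest sequences all of
whose prefixes have an explanation omitting $j$. If $(U'_i)\in\Omega$,
then $(S'_i)\in G$. Since $\Pi(\Omega)=1$,
\[
 P_\vt\big((S_i)\in G\big)=\lambda_\vt^\infty(G)\ge\nu^\infty(\Omega)>1/2 .
\]
The distance between $Q_\vt$ and $P_\vt$ is also less than $1/2$, so
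$Q_\vt((S_i)\in G)>0$. On this event $\lP_j=0$ for all $n$ by
(\ref{eq:certify}), although $\vartheta_j>0$.\qed

\pf{ of Proposition~\ref{prop:unknown}} Apply Lemma~\ref{lem:construct} to
each $\Lambda$, with $\psi(y)$ the indicator vector of $y$. Here $D\le1$,
and $\alpha$ is bounded away from $0$ on $\mathcal L$. Write
$\mathbf a=(a_1,\ldots,a_k)$. By (\ref{eq:sure}), the distance between
$\Lambda\mathbf a/n$ and the empirical law of $\y$ tends to $0$, uniformly
over $\Lambda$, $\y$ and the explanations of $\y$ under $Q^\Lambda$. The
empirical law converges almost surely to $\Lambda^\circ\vo$. By
compactness of $\mathcal L\times\Theta$, the distance from $\mathbf a/n$
to $I$ then tends to $0$, uniformly over these explanations. Now use
(\ref{eq:mixture}) and (\ref{eq:shrink}).\qed

\pf{ of Proposition~\ref{prop:naive}} Let $N_n$ count the errors among the
first $n$ readings. Under $Q_\x$, the sequence
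$2^{N_n}(1+\varepsilon)^{-n}$ is a nonnegative supermartingale starting at
$1$. It exceeds $1/\delta$ at some time with probability at most $\delta$.
Outside this event,
\[
 N_n\le e_n:=\log_2(1/\delta)+n\log_2(1+\varepsilon)\quad\text{for all }n .
\]
The new process follows $Q$ until a reading would break this bound, and
reports the true values from that reading on. It is within $\delta$ of
$Q$, and every explanation $\x$ of $\y$ satisfies
$|a_j(\x)-a_j(\y)|\le e_n$. By (\ref{eq:mixture}),
$P_\ut(X_{n+1}=j\giv\y)$ is within $e_n/(n+s)$ of $(a_j(\y)+st_j)/(n+s)$.
Take the infimum and supremum over $\ut$, and use
$\log_2(1+\varepsilon)\le\varepsilon/\ln2$.\qed

\end{document}
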